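# Strongly Local Algorithms for PageRank and Flow Diffusion on Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeded diffusions are a standard tool for clustering and semi-supervised learning. On graphs, they can be computed in time independent of the size of the graph. Their hypergraph versions are non-linear and non-smooth. The known high-accuracy bounds for them depend on the size of the whole hypergraph, while the known push algorithms compute a different diffusion.

We give a deterministic, strongly local algorithm for the non-linear diffusions themselves. It computes hypergraph Personalized PageRank from a seed node, with teleportation $\alpha$ and degree-normalized error $\epsilon$, in time $(\epsilon\sqrt\alpha)^{-1-o(1)}$. This bound depends neither on the size of the hypergraph nor on the sizes of its hyperedges. For hyper-flow diffusion with arbitrary submodular cut costs, the algorithm reaches high accuracy in time almost linear in the volume of the optimal support, up to factors polynomial in the hyperedge size and the inverse regularization. Fountoulakis, Li and Yang (2021) asked whether their alternating minimization method has a running time governed by the optimal support. We show that it does not, and our algorithm supplies such a guarantee.

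## 1 Introduction

Diffusions from a seed are used throughout machine learning to rank nodes, propagate labels and find small clusters in large networks. They scale because they are *strongly local*. For example, the push algorithm computes Personalized PageRank (PPR) to error $\epsilon d_v$ at every node $v$ in time $O(1/(\alpha\epsilon))$, however large the graph is [ACL06].

Many datasets record relations among groups of objects and are modeled as hypergraphs. The diffusions that respect hypergraph cuts are non-linear: a hyperedge moves mass only from its highest members to its lowest members [HSJR13, CLTZ18]. Tied nodes must then move together, so updating one node at a time can stall far from the solution.

Earlier algorithms fall into two groups. The first computes the non-linear diffusion globally [TMIY20, LHM20, ADOT24]. The best bound here is due to Yoshida [Yos26]. It is almost linear in the size of the hypergraph, and Yoshida notes that it does not scale with the size of the output cluster. The second group obtains locality by changing the diffusion, for instance by replacing each hyperedge with a graph gadget [IG20, LVS+21].

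Between the two lies *hyper-flow diffusion* (HFD), introduced by Fountoulakis, Li and Yang [FLY21]. It allows any submodular cost for cutting a hyperedge, has a Cheeger-type guarantee independent of hyperedge size, and has a sparse solution. Its authors observed that their alternating minimization (AM) solver stays local in experiments. They left open whether its worst-case running time depends only on the nonzero nodes of the optimum. This raises the question of whether any algorithm computes these diffusions in time comparable to the size of the answer.

**Our Contributions.** We answer both questions. Let $k$ be the volume of the support of the HFD solution, $\sigma$ its regularization parameter, $\nu$ the number of seeds, and $r$ the largest hyperedge size. The notation $\widehat O(X)$ stands for $X^{1+o(1)}$ times factors polylogarithmic in the numerical parameters, including the inverse accuracy.

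- Hypergraph PPR can be computed to degree-normalized error $\epsilon$ in time $(\nu+1/(\epsilon\sqrt\alpha))^{1+o(1)}$, with no dependence on $r$ (Theorem 2.11). The exponent of $1/\epsilon$ is optimal already for graphs, where the output may need $\Omega(1/\epsilon)$ entries.
- HFD can be solved in time $\widehat O(\nu+rk/\sqrt\sigma)$ for the standard cut cost (Theorem 2.10). For arbitrary submodular cut costs, the time is $\mathrm{poly}(r)\,\widehat O((k+\nu)/\sigma^2)$ (Theorem 3.1).
- AM has no such bound. On an instance with $k=1$ and $r=3$, it makes a constant fraction of all nodes nonzero (Theorem 2.12).

**Our Techniques.** We replace every unread hyperedge by a quadratic penalty on its members. The sum of these penalties depends only on the degrees, so the resulting model can be minimized locally. The penalties paid by the minimizer form a residual, and we read the hyperedges where the residual is large.

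Reading a hyperedge lowers a potential by a constant fraction of the squared residual there. This needs no smoothness of the objective. The residuals removed in different rounds have nearly disjoint supports, which implies that the potential halves every $O(1/\sqrt\sigma)$ rounds. To remove the dependence on $r$ for PPR, we let a hyperedge absorb mass in proportion to its size. We list its members only when this mass, or the members already seen, can pay for the listing.

**Related Work.** On graphs, Martínez-Rubio, Wirth and Pokutta [MWP23] and Wei and Yang [WY26] alternate a restricted solve with the growth of an active set, and we follow this pattern. Accelerated local algorithms for graph PPR appear in [CWY26, Zho26]. With idealized linear solves, [LXYZ26] removes the dependence on $\alpha$. These results concern a quadratic objective, and we do not improve them on graphs.

For HFD, the closest work is that of Chaitanya, Dalleiger and Ruiz [CDR26]. They run a first-order method on an active region and grow the region by thresholding its boundary. To our knowledge, no earlier method has a bound in terms of $k$ with polylogarithmic dependence on the accuracy.

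Our summation over rounds adapts the orthogonality argument of Nemirovski and Yudin for subspace methods [NY83]. Our comparisons of minimizers use the lattice method of Topkis [Top78]. We solve the local models with known flow algorithms [CKL+22, BCK+23, AKM+21]. Yoshida's global solver [Yos26] is also based on flows.

## 2 Local Hypergraph Diffusion

### 2.1 Preliminaries

Let $H=(V,E)$ be an unweighted hypergraph. An *incidence* is a pair $(v,e)$ with $v\in e$. Node $v$ has degree $d_v\ge1$. We write $D=\mathrm{diag}(d)$, $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and $\|x\|_D^2=\sum_v d_vx_v^2$. The largest and smallest entries of $x$ on $e$ are $\max_e x$ and $\min_e x$. The symbols $\vee$ and $\wedge$ denote entrywise maximum and minimum.

Each hyperedge has a submodular *cut cost* $w_e:2^e\to[0,1]$ with $w_e(\emptyset)=w_e(e)=0$. Its Lovász extension is
$$f_e(x)=\int_{-\infty}^{\infty} w_e(\{v\in e:x_v>\theta\})\,d\theta .$$
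This function is convex, is unchanged by adding a constant to $x$, and satisfies $0\le f_e(x)\le\max_e x-\min_e x$. The *unit cut cost* equals $1$ on every nonempty proper subset. It gives $f_e(x)=\max_e x-\min_e x$.

In unit time, an algorithm may do an arithmetic operation or query $d_v$, $|e|$, the $i$-th hyperedge of a node, the $i$-th node of a hyperedge, or a value of $w_e$.

**Hyper-flow diffusion.** The input is $\sigma\in(0,1]$ and a source vector $\Delta\ge0$, given as a list of its $\nu\ge1$ nonzero entries. Put $M=\max(1,\|\Delta\|_1)$. We consider
$$x^*=\arg\min_{x\ge0}F(x),\qquad F(x)=Q(x)+\sum_{e}g_e(x),\qquad Q(x)=\frac\sigma2\|x\|_D^2+(d-\Delta)^\top x. \tag{1}$$
Let $S^*$ be the support of $x^*$ and let $k=\mathrm{vol}(S^*)$. The *HFD objective* has $g_e=\frac12f_e^2$ [FLY21, Eq. (2)]. The goal is a vector $\tilde x$ with $\|\tilde x-x^*\|_D\le\delta$, where $\delta\in(0,1]$.

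**PageRank.** Take the unit cut cost, a seed distribution $s$, and $\alpha\in(0,1/3]$. The PPR vector $p$ is the solution of
$$s\in p+\tfrac{1-\alpha}{2\alpha}L_H(D^{-1}p),$$
where $L_H$ is the subdifferential of $\frac12\sum_ef_e^2$ [TMIY20, Yos26]. Put $\sigma=2\alpha/(1-\alpha)$ and $\Delta=Ms$ for some $M\ge1$. Then $p=\sigma Dz/M$, where $z$ minimizes
$$Z(x)=\frac\sigma2\|x\|_D^2-\Delta^\top x+\frac12\sum_ef_e(x)^2$$
over $\mathbb R^V$. We approximate $z$ using the *padded objective*, which is (1) with
$$g_e(x)=\min_{0\le\beta\le\min_e x}\Big[\tfrac12(\max\nolimits_e x-\beta)^2+\sum_{v\in e}\max(\beta,x_v-1)\Big].$$
This function is convex, being a partial minimum of a jointly convex function. The added sum lets $e$ absorb one unit of mass per member.

**Lemma 2.1.** *The minimizer of the padded objective satisfies $0\le z_v-x_v^*\le 3/\sigma+\log_2(M/\sigma)+2$ for every $v$.*

Throughout, $N\ge2$ is an upper bound on $M$, $\nu$, $1/\sigma$ and $1/\delta$. For the HFD objective it also bounds $r$. We write $\widehat O(X)=X^{1+o(1)}\log^{O(1)}N$. Unless stated otherwise, the results below hold for both objectives. Proofs not given in this section are in Appendix A.

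### 2.2 The State

Put $c_e=0$ for the HFD objective and $c_e=|e|/2$ for the padded objective. At any time, each hyperedge is either *open*, meaning that we have listed its members, or *closed*. A closed hyperedge has a set $K_e\subseteq e$ of *marked* members, with $|K_e|\le c_e$. Initially all hyperedges are closed and nothing is marked.

Each incidence has a *ceiling*
$$\tau_{ve}=\begin{cases}\infty&\text{if $e$ is open},\\ c_e&\text{if $e$ is closed and }v\in K_e,\\0&\text{otherwise.}\end{cases}$$
The *size* of the state is the number of incidences with a nonzero ceiling.

For $a\ge0$, let
$$h_c(a)=\min_{\beta\ge0}\big[\tfrac12(a-\beta)_+^2+c\beta\big]=\tfrac12a^2-\tfrac12(a-c)_+^2 .$$
For an open hyperedge, put $\ell_e=g_e$. For a closed one, put
$$\ell_e(x)=h_{c_e}\big(\max\nolimits_{K_e}x\big)+\sum_{v\in K_e}(x_v-1)_+,$$
which is $0$ if $K_e$ is empty. The *model* of the state is the convex function
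$$G(x)=Q(x)+\sum_e\big(\ell_e(x)+P_e(x)\big),\qquad P_e(x)=\sum_{v\in e}(x_v-\tau_{ve})_+^2 .$$
If every hyperedge is open, then $G=F$.

Let $n_v$ be the number of incidences of $v$ with ceiling $0$. Together they contribute $n_vx_v^2$ to $G$, and $n_v$ can be maintained from $d_v$ without reading them. Call $v$ *present* if $\Delta_v>d_v$ or $n_v<d_v$. Any other node enters $G$ only through an increasing function of its own coordinate, so it is zero at the minimizer. Minimizing $G$ is therefore a problem on the present nodes alone.

The next lemma says that the penalties cover whatever the functions $\ell_e$ leave out. The one after it expresses conservation of mass.

**Lemma 2.2.** *In every state, $\ell_e(x)\le g_e(x)\le\ell_e(x)+\frac34P_e(x)$ for all $e$ and all $x\ge0$.*

**Lemma 2.3.** *The minimizer of any model over $x\ge0$ has entries at most $M/\sigma$, and $k\le M$. For the unit cut cost,*
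$$k+\sum_{e\not\subseteq S^*}\max\nolimits_ex^*\le M .$$

### 2.3 Revealing an Incidence

Let $x$ minimize the current model, and suppose that we know $\tilde x$ with $\|\tilde x-x\|_D\le\eta$. We apply the following operation to incidences with $\tilde x_v>\tau_{ve}+\eta$.

> **Algorithm 1:** Reveal$(v,e)$
>
> 1. If $e$ is open, do nothing.
> 2. Otherwise, if $|K_e|+1\le c_e$ and $\tilde x_v+\eta\le c_e$, add $v$ to $K_e$.
> 3. Otherwise, list the members of $e$ and open it.

The operation lowers no ceiling and leaves $\tau_{ve}\ge x_v$. If $v$ was already marked, then $\tilde x_v>c_e$, so $e$ is opened. Hence each incidence is revealed at most twice. For the HFD objective, step 2 never applies.

**Lemma 2.4.** *If a call to Reveal lowers $\sum_eP_e(x)$ by $\gamma$, then it lowers $G(x)$ by at least $\gamma/4$.*

*Proof.* Opening $e$ gives $\gamma=P_e(x)$ and replaces $\ell_e+P_e$ by $g_e$, so Lemma 2.2 applies. Marking $v$ happens only when $x_v\le c_e$, so $\gamma=x_v^2$. It raises $\ell_e(x)$ by at most $h_{c_e}(x_v)+(x_v-1)_+\le\frac12x_v^2+\frac14x_v^2$. ∎

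### 2.4 Local Algorithm

The algorithm takes budgets $b_0,b_1,\ldots\in\mathbb N\cup\{\infty\}$. We set
$$\eta=\frac{\delta\sigma^{3/2}}{250M},\qquad T=\Big\lceil\frac{100}{\sqrt\sigma}\Big\rceil,\qquad R=T\Big\lceil\log_2\frac{M^2}{\sigma\eta^2}\Big\rceil=O\Big(\frac{\log N}{\sqrt\sigma}\Big).$$

> **Algorithm 2:** Local Diffusion
>
> For $t=0,1,2,\ldots$, let $G_t$ be the current model, $\tau_t$ its ceilings, and $x_t$ its minimizer over $x\ge0$.
>
> 1. Compute $\tilde x\ge0$, supported on the present nodes, with $\|\tilde x-x_t\|_D\le\eta$.
> 2. Let $\tilde u_{ve}=(\tilde x_v-\tau_{t,ve})_+$. If $\|\tilde u\|_\infty\le30\eta\sqrt{M/\sigma}$, return $\tilde x$.
> 3. Among the incidences with $\tilde u_{ve}>\eta$, let $B_t$ consist of the $b_t$ with the largest values, or of all of them if there are fewer.
> 4. Call Reveal on every incidence in $B_t$.

Steps 2–4 are local. The $n_v$ incidences of $v$ with ceiling $0$ share the value $\tilde x_v$, so we sort them as one group. To extract members of this group, we advance a pointer in the incidence list of $v$, skipping entries whose ceiling is nonzero. Every entry that the pointer passes has a nonzero ceiling at the end of the round. These steps therefore take nearly linear time in the number of present nodes plus the size of the new state.

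### 2.5 Time Analysis

We use the potential $\Phi_t=G_t(x_t)-F(x^*)$ and two vectors indexed by incidences:
$$u_{t,ve}=(x_{t,v}-\tau_{t,ve})_+,\qquad y_{t,ve}=(x^*_v-\tau_{t,ve})_+ .$$
The residual $u_t$ differs from $\tilde u$ by at most $\eta$ in each entry. The vector $y_t$ is nonincreasing in $t$ and has at most $k$ nonzero entries. Unsubscripted norms are Euclidean.

**Lemma 2.5.** *In every round:*

1. $\Phi_t\ge\frac\sigma2\|x_t-x^*\|_D^2+\frac14\|u_t\|^2$;
2. $\|y_t\|\le\frac52\sqrt{\Phi_t/\sigma}$;
3. $\Phi_t\le2\langle u_t,y_t\rangle$;
4. $\Phi_{t+1}\le\Phi_t-\frac14\|u_t\mathbf 1_{B_t}\|^2$, *unless the algorithm stops in this round.*

In a single round, these bounds give only a relative decrease of order $\sigma$. Over many rounds they give more, because each entry of $y_t$ meets at most two of the sets $B_t$.

**Lemma 2.6.** *If rounds $i,\ldots,i+T-1$ are completed with budgets at least $kT$, then $\Phi_{i+T}\le\Phi_i/2+100\eta^2k/\sigma$.*

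**Theorem 2.7 (Number of rounds).** *Any vector returned by Algorithm 2 satisfies $\|\tilde x-x^*\|_D\le\delta$. If $b_t\ge kT$ for all $t\ge t_0$, the algorithm stops by round $t_0+R$.*

It remains to bound the cost of a round. For the unit cut cost, the model never overshoots the solution, so no budget is needed.

**Lemma 2.8.** *For the unit cut cost, $x_t\le x^*$ in every round. At most $k$ nodes have $\Delta_v>d_v$. The size of the state never exceeds $rk$ for the HFD objective, or $2M$ for the padded objective.*

**Lemma 2.9.** *For the unit cut cost, step 1 takes deterministic time $\widehat O(m+1)$, where $m$ is the number of present nodes plus the size of the state.*

**Theorem 2.10 (Flow diffusion).** *For the unit cut cost, Algorithm 2 with $b_t=\infty$ solves HFD to accuracy $\delta$ in deterministic time $\widehat O(\nu+rk/\sqrt\sigma)$.*

*Proof.* Reading and indexing $\Delta$ takes time $\widehat O(\nu)$. If $k=0$, no node is present and the algorithm stops at once. Otherwise there are at most $R+1$ rounds by Theorem 2.7. Each costs $\widehat O(rk)$ by Lemmas 2.8 and 2.9. ∎

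**Theorem 2.11 (PageRank).** *Let $s$ have $\nu$ nonzero entries and let $\epsilon\in(0,1)$. In deterministic time $(\nu+1/(\epsilon\sqrt\alpha))^{1+o(1)}$, one can compute $\tilde p$ with*
$$0\le p_v-\tilde p_v\le\epsilon d_v\qquad\text{for every }v\in V.$$

*Proof.* Choose $M=O(\epsilon^{-1}\log\frac1{\alpha\epsilon})$ such that $7+\log_2(M/\sigma)\le\epsilon M$. Run Algorithm 2 on the padded objective with $\delta=1$ and $b_t=\infty$. Output $\tilde p=\sigma D(\tilde x-\mathbf 1)_+/M$.

We have $x_v^*-2\le(\tilde x_v-1)_+\le x_v^*$. Lemma 2.1 and $\sigma\le1$ give
$$0\le\frac{p_v-\tilde p_v}{d_v}\le\frac\sigma M\Big(\frac3\sigma+\log_2\frac M\sigma+4\Big)\le\epsilon .$$
There are at most $R+1$ rounds, and each costs $\widehat O(M)$ by Lemmas 2.3, 2.8 and 2.9. We may take $N=\nu+M/\sigma$, so all logarithmic factors are absorbed in the exponent. ∎

Finally, we show that the locality question for AM has a negative answer.

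**Theorem 2.12 (Lower bound for AM).** *For every $n\ge2$, there is an HFD instance with the unit cut cost, $26n+1$ nodes, $r=3$, $\sigma=1$ and $\nu=k=1$, on which the second iterate of AM has at least $n-1$ nonzero nodes.*

On this instance, Algorithm 2 opens only one hyperedge.

## 3 Local Algorithm for General Submodular Cut Costs

For general cut costs, $f_e^2$ need not be submodular on $\mathbb R^V$, and the proof of Lemma 2.8 does not apply. Theorem 2.7 still holds, and we use the budgets to keep the state small. We assume that the values of all $w_e$ are multiples of $1/W$ for an integer $W\le N$. The costs need not be symmetric, so directed hypergraphs are included.

**Theorem 3.1.** *For arbitrary submodular cut costs, Algorithm 2 with $b_t=T\cdot2^{\lfloor t/R\rfloor}$ solves HFD to accuracy $\delta$ without knowing $k$. It opens $O((k+1)\sigma^{-1}\log N)$ hyperedges and runs in time $\mathrm{poly}(r)\,\widehat O((k+\nu)/\sigma^2)$.*

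*Proof sketch.* The budget reaches $kT$ after $O(\log N)$ doublings, and Theorem 2.7 then applies. To minimize a model, we write $\frac12f_e^2=\max_{\lambda_e\ge0}(\lambda_ef_e-\frac12\lambda_e^2)$. The resulting problem in $\lambda$ is smooth and strongly concave, with condition number $O(1/\sigma)$. Its gradient is computed by minimizing sums of small submodular functions, which reduces to maximum flow. Appendix B gives the complete proof. ∎

## 4 Conclusion

We showed that non-linear hypergraph PageRank and hyper-flow diffusion admit strongly local algorithms with almost linear dependence on $1/\epsilon$ and on the optimal support volume, respectively. We also showed that alternating minimization lacks the latter property.

Three limitations remain. The factor $1/\sqrt\alpha$ can be removed on graphs [LXYZ26], and we do not know whether it can be removed on hypergraphs. We have no lower bound matching the factor $\sigma^{-2}$ for general cut costs. Our time bounds also rely on almost-linear flow algorithms that are not yet practical, although the bounds on rounds and on hyperedges read hold with any solver for step 1.

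## Appendix A: Omitted Lemmas and Proofs of Section 2

We begin with a description of the unit cut cost that is used twice below. An interval $[\beta,a]$ *brackets* $x$ on $e$ if it contains $x_v$ for all $v\in e$. Then $\frac12f_e(x)^2$ is the minimum of $\frac12(a-\beta)^2$ over brackets. For $x\ge0$, the padded $g_e(x)$ is the minimum of
$$\tfrac12(a-\beta)^2+\sum_{v\in e}\max(\beta,x_v-1) \tag{2}$$
over brackets with $\beta\ge0$.

Suppose $[\beta,a]$ brackets $x$ and $[\beta',a']$ brackets $x'$. Then $[\beta\vee\beta',a\vee a']$ brackets $x\vee x'$, and $[\beta\wedge\beta',a\wedge a']$ brackets $x\wedge x'$. For every convex $\psi$ and all real $a,a',\beta,\beta'$,
$$\psi\big((a\vee a')-(\beta\vee\beta')\big)+\psi\big((a\wedge a')-(\beta\wedge\beta')\big)\le\psi(a-\beta)+\psi(a'-\beta'). \tag{3}$$
This holds because the two arguments on the left lie between the two on the right and have the same sum.

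**Proof of Lemma 2.1.** Replacing a vector by its positive part does not increase $Z$, so $z\ge0$. Optimality in the direction $\mathbf 1$ gives $d^\top z=M/\sigma$. Write $x=x^*$. On each hyperedge, let $[\beta,a]$ be a bracket attaining $g_e(x)$.

Apply (3) with $\psi(\theta)=\theta^2/2$ to this bracket and the smallest bracket of $z$. The sum in (2) does not increase when we pass to the meet, so
$$g_e(x\wedge z)+\tfrac12f_e(x\vee z)^2\le g_e(x)+\tfrac12f_e(z)^2.$$
The separable terms common to $F$ and $Z$ have the same total at $x\wedge z$ and $x\vee z$ as at $x$ and $z$. Also $d^\top(x\wedge z)\le d^\top x$. Hence
$$F(x\wedge z)+Z(x\vee z)\le F(x)+Z(z).$$
Since $z$ minimizes $Z$ and $x$ is the unique minimizer of $F$, we get $x\le z$.

For the other direction, fix $\gamma\ge3/\sigma$. The vector $x'=z-\gamma\mathbf 1$ minimizes $Z_\gamma(\cdot)=Z(\cdot)+\sigma\gamma\, d^\top(\cdot)$. Its smallest bracket has $\beta'\le x'_v$ for all $v\in e$, so
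$$\max\big(\beta\vee\beta',(x_v\vee x'_v)-1\big)\le\max(\beta,x_v-1,x'_v)\le\max(\beta,x_v-1)+(x'_v-x_v+1)_+ .$$
Together with (3), this gives
$$g_e(x\vee x')+\tfrac12f_e(x\wedge x')^2\le g_e(x)+\tfrac12f_e(x')^2+\sum_{v\in e}(x'_v-x_v+1)_+ .$$
Let $J(\gamma)=\sum_vd_v(z_v-x_v-\gamma)_+$. Summing over hyperedges and adding the separable terms,
$$0\le F(x\vee x')+Z_\gamma(x\wedge x')-F(x)-Z_\gamma(x')\le J(\gamma-1)+(1-\sigma\gamma)J(\gamma).$$
Thus $J(\gamma)\le J(\gamma-1)/2$. Since $J(3/\sigma)\le d^\top z=M/\sigma$, we have $J(\gamma)\le1$ at $\gamma=3/\sigma+\lceil\log_2(M/\sigma)\rceil$. As $d_v\ge1$, it follows that $z_v-x_v\le\gamma+1$. ∎

**Proof of Lemma 2.2.** For an open hyperedge, all three expressions are equal. For a closed hyperedge and the HFD objective, $\ell_e=0$ and $0\le g_e\le\frac12(\max_ex)^2\le\frac12P_e$.

Now take a closed hyperedge and the padded objective, and let $a=\max_ex$. There are at least $c_e$ unmarked members, and each contributes at least $\beta$ to (2). Each marked member contributes at least $(x_v-1)_+$. Hence
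$$g_e(x)\ge h_{c_e}(a)+\sum_{v\in K_e}(x_v-1)_+\ge\ell_e(x).$$

Taking $\beta=0$ gives $g_e(x)\le\frac12a^2+\sum_{v\in e}(x_v-1)_+$. If a marked member $v$ attains the maximum, then $\frac12a^2=h_{c_e}(\max_{K_e}x)+\frac12(x_v-c_e)_+^2$. Otherwise $\frac12a^2=\frac12x_v^2$ for an unmarked member $v$. Applying $(x_v-1)_+\le x_v^2/4$ to all unmarked members proves the upper bound. ∎

**Proof of Lemma 2.3.** Let $x$ minimize a model and let $S$ be its support. Consider $x-\theta\mathbf 1_S$ for small $\theta>0$. No term $\ell_e$ or $P_e$ increases under this change:

- Penalties and closed terms are nondecreasing in every coordinate.
- For an open HFD term, $f_e$ decreases by $\theta w_e(S\cap e)$ and stays nonnegative.
- For an open padded term, replace $\beta$ by $(\beta-\theta)_+$.

At $\theta=0$, the function $Q$ decreases at rate $\sigma d^\top x+\mathrm{vol}(S)-\sum_{v\in S}\Delta_v$. Optimality therefore gives $\sigma d^\top x+\mathrm{vol}(S)\le M$. This proves the first two claims, since $F$ is itself a model.

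For the last claim, take $x=x^*$ and the unit cut cost. If $e\not\subseteq S^*$, then $\min_ex^*=0$. Under either objective, $g_e$ then decreases at rate at least $\max_ex^*$. These rates can be added to the left side of the inequality. ∎

**Proof of Lemma 2.5.** Write $L=Q+\sum_e\ell_e$ and $P=\sum_eP_e$ for the state in round $t$. Then $P(x_t)=\|u_t\|^2$.

(1) Lemma 2.2 gives $G_t\ge F+P/4$. Strong convexity gives $F(x_t)-F(x^*)\ge\frac\sigma2\|x_t-x^*\|_D^2$.

(2) Entrywise, $y_{t,ve}\le|x_v^*-x_{t,v}|+u_{t,ve}$. By Cauchy–Schwarz, part 1 and $\sigma\le1$,
$$\|y_t\|\le\|x^*-x_t\|_D+\|u_t\|\le\sqrt{(2/\sigma+4)\Phi_t}\le\tfrac52\sqrt{\Phi_t/\sigma}.$$

(3) The function $L$ is convex, $P$ is differentiable, and $x_t$ minimizes $L+P$ over the orthant. With Lemma 2.2, this gives
$$F(x^*)\ge L(x^*)\ge L(x_t)-2\sum_{(v,e)}u_{t,ve}(x_v^*-x_{t,v}).$$
Whenever $u_{t,ve}>0$, we have $x_v^*-x_{t,v}\le y_{t,ve}-u_{t,ve}$. Therefore
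$$F(x^*)\ge L(x_t)+2\|u_t\|^2-2\langle u_t,y_t\rangle\ge G_t(x_t)-2\langle u_t,y_t\rangle .$$

(4) After the round, every $(v,e)\in B_t$ has ceiling at least $x_{t,v}$. So $P(x_t)$ has dropped by at least $\|u_t\mathbf 1_{B_t}\|^2$. Apply Lemma 2.4 to each call, and use $G_{t+1}(x_{t+1})\le G_{t+1}(x_t)$. ∎

**Proof of Lemma 2.6.** All sums run over $t=i,\ldots,i+T-1$. Put $a_t=\|u_t\mathbf 1_{B_t}\|$. By Lemma 2.5, the potential is nonnegative and nonincreasing, and $\sum_ta_t^2\le4\Phi_i$. Since $y_t\le y_i$, part 3 of that lemma gives
$$T\Phi_{i+T}\le2\sum_t\langle u_t,y_i\rangle .$$
We split each inner product into its parts inside and outside $B_t$.

Every incidence lies in at most two of the sets $B_t$. By Cauchy–Schwarz, the inside parts sum to at most
$$\Big(\sum_ta_t^2\Big)^{1/2}\Big(\sum_t\|y_i\mathbf 1_{B_t}\|^2\Big)^{1/2}\le2\sqrt{2\Phi_i}\,\|y_i\| .$$

Now consider an incidence outside $B_t$. If $\tilde u_{ve}\le\eta$, then $u_{t,ve}\le2\eta$. Otherwise $|B_t|=b_t$, and every member of $B_t$ has at least as large a value of $\tilde u$. In both cases $u_{t,ve}\le2\eta+a_t/\sqrt{b_t}$. Since $\|y_i\|_1\le\sqrt k\,\|y_i\|$ and $b_t\ge kT$, the outside parts sum to at most
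$$\Big(2\eta T\sqrt k+\frac1{\sqrt T}\sum_ta_t\Big)\|y_i\|\le\big(2\eta T\sqrt k+2\sqrt{\Phi_i}\big)\|y_i\| .$$

Combining the two bounds with Lemma 2.5(2) and $2\sqrt2+2\le5$,
$$\Phi_{i+T}\le\frac{25\,\Phi_i}{T\sqrt\sigma}+10\eta\sqrt{\frac{k\Phi_i}\sigma}\le\frac{\Phi_i}4+\Big(\frac{\Phi_i}4+\frac{100\eta^2k}\sigma\Big).\qquad∎$$

**Proof of Theorem 2.7.** Suppose the algorithm stops in round $t$. Then $\|u_t\|_\infty\le31\eta\sqrt{M/\sigma}$. By Lemma 2.5 and $k\le M$,
$$\Phi_t\le2\|u_t\|_\infty\sqrt k\,\|y_t\|\le155\,\frac{\eta M}\sigma\sqrt{\Phi_t}.$$
Hence $\|x_t-x^*\|_D\le\sqrt{2\Phi_t/\sigma}\le220\,\eta M\sigma^{-3/2}$. Adding the error $\eta$ of step 1 gives a total of at most $\delta$.

For termination, note that $G_0(0)=0$ and
$$F(x)\ge\tfrac\sigma2\|x\|_D^2-\Delta^\top x\ge-M^2/(2\sigma).$$
So $\Phi_{t_0}\le\Phi_0\le M^2/\sigma$. Suppose round $t=t_0+R$ is reached. Applying Lemma 2.6 a total of $R/T$ times gives
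$$\Phi_t\le\eta^2+200\eta^2M/\sigma\le201\eta^2M/\sigma .$$
By Lemma 2.5(1), $\|\tilde u\|_\infty\le2\sqrt{\Phi_t}+\eta\le30\eta\sqrt{M/\sigma}$, so the algorithm stops. ∎

**Proof of Lemma 2.8.** Let $G_e=\ell_e+P_e$. We claim that for all $x,x'\ge0$,
$$g_e(x\vee x')-g_e(x)\le G_e(x')-G_e(x\wedge x'). \tag{4}$$

If $e$ is open, then $G_e=g_e$. Take optimal brackets for $x$ and $x'$, and use their join and meet. Applying (3) to $\frac12(a-\beta)^2$ and, in the padded case, to each $\max(\beta,x_v-1)=\beta+(x_v-\beta-1)_+$ gives (4).

Now let $e$ be closed, and put $a=\max_ex$ and $a'=\max_ex'$. The optimal $\beta\ge0$ for $x$ is also feasible for $x\vee x'$. Under either objective, the left side of (4) is therefore at most
$$\tfrac12(a'^2-a^2)_++\sum_{v\in e}\big[(x'_v-1)_+-((x_v\wedge x_v')-1)_+\big].$$
Write $G_e(x)=\sum_{v\in e}(x_v-1)_++C(x)$, where
$$C(x)=h_{c_e}(\max\nolimits_{K_e}x)+\sum_{v\in K_e}(x_v-c_e)_+^2+\sum_{v\in e\setminus K_e}\big[x_v^2-(x_v-1)_+\big].$$
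It suffices to show that $C(x')-C(x\wedge x')\ge\frac12(a'^2-a^2)_+$.

Every summand of $C$ is nondecreasing, which settles the case $a'\le a$. If $a'>a$, take $v\in e$ with $x'_v=a'$. All entries of $x\wedge x'$ on $e$ are at most $a$. So the summands involving $v$ grow by at least $\psi(a')-\psi(a)$, where
$$\psi(\theta)=\begin{cases}h_{c_e}(\theta)+(\theta-c_e)_+^2&\text{if }v\in K_e,\\ \theta^2-(\theta-1)_+&\text{otherwise.}\end{cases}$$
In both cases $\psi'(\theta)\ge\theta$ almost everywhere. This proves (4).

Sum (4) over all hyperedges with $x=x^*$ and $x'=x_t$. Since $Q$ is separable,
$$F(x^*\vee x_t)-F(x^*)\le G_t(x_t)-G_t(x^*\wedge x_t)\le0 .$$
Uniqueness of $x^*$ gives $x_t\le x^*$. In particular, a node with $\Delta_v>d_v$ has $x_{0,v}>0$ and lies in $S^*$.

Every revealed incidence has $x_v^*\ge x_{t,v}\ge\tilde x_v-\eta>0$. So all marked nodes lie in $S^*$, and all open hyperedges meet $S^*$. This gives the bound $rk$ for the HFD objective.

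For the padded objective, suppose Reveal$(v,e)$ opens $e$. One of two cases holds:

- $\tilde x_v+\eta>c_e$. Then $|e|\le2\max_ex^*+4\eta\le2\max_ex^*+|e\cap S^*|$.
- $v\notin K_e$ and $|K_e|+1>c_e$. Then $|e|\le2|e\cap S^*|$.

If $e\subseteq S^*$, we simply have $|e|=|e\cap S^*|$. A closed hyperedge contributes $|K_e|\le|e\cap S^*|$ to the size. The size is thus at most $2k+2\sum_{e\not\subseteq S^*}\max_ex^*$, which is at most $2M$ by Lemma 2.3. ∎

To prove Lemma 2.9, we use the following result.

**Fact A.1** ([BCK+23], derandomizing [CKL+22]). *In a network with $m$ arcs and integer supplies, capacities and costs of absolute value at most $U\ge2$, an integral minimum-cost flow can be found in deterministic time $m^{1+o(1)}\log^{O(1)}U$.*

Convex costs are also treated in [CKL+22]. We derive the form that we need by standard iterative refinement.

**Lemma A.2.** *Consider a feasible network with $m$ arcs, in which flow $\varphi_j\ge0$ on arc $j$ costs $q_j\varphi_j^2+o_j\varphi_j$ with $q_j,o_j\ge0$. Suppose that $m$ and all data are bounded by $N^{O(1)}$, and that the supplies and capacities have a common denominator $N^{O(1)}$. For any constant $C$, a feasible flow with cost within $N^{-C}$ of the optimum can be found in time $\widehat O(m)$.*

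*Proof.* Let $\Lambda=N^{O(1)}$ be a sufficiently large multiple of the denominator. Round $q$ and $o$ to multiples of $1/\Lambda$. This changes the cost of every feasible flow by at most $N^{-C}/4$.

Let $\psi$ interpolate $\theta^2$ linearly between the points $0$ and $\pm2^i/\Lambda$, $i\ge0$. Then $\theta^2\le\psi(\theta)\le2\theta^2+\Lambda^{-2}$. Given a feasible flow $\varphi$ with entries in $\mathbb Z/\Lambda$, minimize
$$\sum_j\big[(2q_j\varphi_j+o_j)\theta_j+q_j\psi(\theta_j)\big]$$
over all $\theta$ such that $\varphi+\theta$ is feasible. With one arc per linear piece, this is a minimum-cost flow problem on $O(m\log N)$ arcs. Fact A.1 gives an optimum with entries in $\mathbb Z/\Lambda$.

The displayed sum is an upper bound on the change in cost. If $\varphi^*$ is optimal, then at $\theta=(\varphi^*-\varphi)/2$ the sum is at most
$$\tfrac12\big(\mathrm{cost}(\varphi^*)-\mathrm{cost}(\varphi)\big)+\Lambda^{-2}\sum_jq_j .$$
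So each step halves the gap, up to this additive term. Starting from any feasible flow given by Fact A.1, $O(\log N)$ steps suffice. ∎

**Proof of Lemma 2.9.** We express the model as a network problem, using the hyperedge gadget of Lawler [Law73]. There is a ground variable fixed at $0$ and a variable $x_v$ for each present node. The objective is $-\Delta^\top x$ plus the following terms, minimized over the auxiliary variables $a_e$, $\beta_e$ and $\zeta_{ve}$.

- A present node contributes $(\frac\sigma2d_v)(x_v)_+^2+d_v(x_v)_++n_v(x_v)_+^2$.
- A closed hyperedge with marked members contributes $\frac12(a_e-\beta_e)_+^2+c_e(\beta_e)_+$. Each marked $v$ adds $(x_v-1)_++(x_v-c_e)_+^2$ and the constraint $x_v\le a_e$.
- An open hyperedge contributes $\frac12(a_e-\beta_e)_+^2$ and the constraints $\beta_e\le x_v\le a_e$ for $v\in e$. In the padded case, each $v\in e$ adds $(\zeta_{ve})_+$ and the constraints $\beta_e\le\zeta_{ve}$ and $x_v-1\le\zeta_{ve}$.

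Over nonnegative variables, eliminating the auxiliary ones gives exactly $G_t$ on the present nodes.

There are $O(m)$ terms. Each is a function of a difference $\theta$ of two variables, of the form $(\theta-o)_+^2/(4q)$ or $\kappa(\theta-o)_+$, where $o\ge0$ and $\kappa=\infty$ encodes a constraint. Replacing all variables by their positive parts increases no term and does not increase $-\Delta^\top x$. So the sign constraints can be dropped.

The first form is the conjugate of $q\varphi^2+o\varphi$ on $[0,\infty)$. The second is the conjugate of $o\varphi$ on $[0,\kappa]$. By duality for convex quadratic programs, the dual problem routes the supplies $\Delta_v$ to the ground at minimum cost, with one arc per term. In an optimal flow, each arc carries a subgradient of its term at the primal optimum.

In particular, the arc of the term $(\frac\sigma2d_v)(x_v)_+^2$ has $q=1/(2\sigma d_v)$ and carries $\sigma d_vx_{t,v}$. Take a feasible flow whose cost is within $\gamma$ of the optimum. Let $\tilde x_v$ be its value on this arc divided by $\sigma d_v$. Expanding the quadratic cost around the optimal flow gives
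$$\tfrac\sigma2\|\tilde x-x_t\|_D^2\le\gamma .$$

It remains to meet the hypotheses of Lemma A.2. Some optimal flow is acyclic, so all capacities can be truncated at $\lceil M\rceil$. The arc of a term $(x_v-c_e)_+^2$ with $c_e>M/\sigma$ carries no flow by Lemma 2.3, and can be deleted. The remaining data are bounded by $N^{O(1)}$, and the capacities are half-integers. Finally, we round $\Delta$ down to a vector $\Delta'$ on a grid of width $N^{-O(1)}$. By strong convexity, this moves $x_t$ by at most $\|\Delta-\Delta'\|/\sigma$ in the norm $\|\cdot\|_D$. Since $\eta\ge N^{-O(1)}$, Lemma A.2 gives the required accuracy. ∎

**Proof of Theorem 2.12.** We recall AM for the unit cut cost and $\sigma=1$ [FLY21, Algorithm 1]. It keeps a vector $\rho_e\in\mathbb R^e$ with zero sum for each hyperedge, initially $0$. Its nonzero nodes are those with positive excess, where the excess vector is $\xi=(\Delta-d-\sum_e\rho_e)_+$. An iteration forms $\rho'_e=\rho_e+(D^{-1}\xi)|_e$ for every $e$. It then replaces $\rho_e$ by the zero-sum vector $\rho$ that minimizes $(\|\rho\|_1/2)^2+\|\rho'_e-\rho\|^2$.

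Let $L=25n$. Take one hyperedge $\{a,b,c\}$. Attach $L-1$ leaves to $b$ and $n-1$ leaves to $c$ by ordinary edges. Then $d_a=1$, $d_b=L$ and $d_c=n$. Let $\Delta_a=L+1$ be the only source.

For $x\ge0$, dropping nonnegative terms gives
$$F(x)\ge\tfrac12x_a^2-Lx_a+Lx_b+\tfrac12(x_a-x_b)^2 ,$$
with equality when $x$ is supported on $a$. Over $x_a,x_b\ge0$, the right side is minimized at $x_a=L/2$ and $x_b=0$. Hence $S^*=\{a\}$ and $k=1$.

In the first iteration, only the hyperedge $\{a,b,c\}$ has a nonzero $\rho'_e$, namely $(L,0,0)$. By symmetry and strict convexity, its new vector is $(\phi,-\phi/2,-\phi/2)$, where $\phi$ minimizes $\phi^2+(L-\phi)^2+\phi^2/2$. Thus $\phi=2L/5$. Node $c$ receives mass $5n$ and has excess $4n$.

In the second iteration, each leaf edge at $c$ has $\rho'_e=(4,0)$. Its new vector is $(\phi,-\phi)$, where $\phi$ minimizes $2\phi^2+(4-\phi)^2$. Thus $\phi=4/3$, which exceeds the degree of the leaf. All $n-1$ leaves of $c$ now have positive excess. ∎

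## Appendix B: Local Algorithm for General Submodular Cut Costs

We use three known results.

**Fact B.1** ([AKM+21], with Fact A.1 for maximum flow). *Consider a sum of $m$ integer-valued submodular functions. Suppose each is given by an evaluation oracle, depends on at most $r$ elements, and is bounded by $U\ge2$ in absolute value. A minimizer of the sum can be found in time $\mathrm{poly}(r)\,m^{1+o(1)}\log^{O(1)}U$.*

**Fact B.2** ([Hoc01] for cuts; [Bac13, Chapter 8] in general). *Let $w$ be submodular with $w(\emptyset)=0$ and Lovász extension $f$. Let $x$ minimize $f(x)+\sum_v(\frac12\mu_vx_v^2+o_vx_v)$ over $x\ge0$, where all $\mu_v>0$. For $\theta>0$, every minimizer $S$ of $w(S)+\sum_{v\in S}(\mu_v\theta+o_v)$ satisfies $\{x>\theta\}\subseteq S\subseteq\{x\ge\theta\}$.*

**Fact B.3** ([DGN14]). *Let a convex function have an $L$-Lipschitz gradient on a box of diameter $B$, with minimizer $\lambda^*$ in the box. Suppose gradients are available with error at most $\xi$. Starting from $\lambda_0$, the fast gradient method queries only points of the box. After $j$ steps its optimality gap is $O(L\|\lambda_0-\lambda^*\|^2/j^2+j\xi B)$.*

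Fix a state for the HFD objective, and let $A$ be its set of open hyperedges. Let $m\le N^{O(1)}$ be $|A|+1$ plus the number of present nodes. On the present nodes,
$$G(x)=\widehat Q(x)+\frac12\sum_{e\in A}f_e(x)^2,\qquad \widehat Q(x)=\sum_v\Big(\frac{\mu_v}2x_v^2+(d_v-\Delta_v)x_v\Big),$$
where $\mu_v=\sigma d_v+2n_v$. Write $f(x)=(f_e(x))_{e\in A}$. For $\lambda$ in the box $[0,M/\sigma]^A$, define
$$x(\lambda)=\arg\min_{x\ge0}\big[\widehat Q(x)+\langle\lambda,f(x)\rangle\big].$$
The proof of Lemma 2.3 also shows that $x(\lambda)$ has entries at most $M/\sigma$.

The function $f_e$ is the support function of the base polytope of $w_e$. A vector in this polytope has zero sum, and its positive entries sum to at most $1$. So its entries lie in $[-1,1]$ and its squared norm is at most $2$. Hence $f_e$ is $1$-Lipschitz in each coordinate, and
$$\|f(x)-f(x')\|\le\sqrt2\,\|x-x'\|_D. \tag{5}$$

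**Lemma B.4.** *For any constant $C$, the vector $x(\lambda)$ can be computed to error $N^{-C}$ in $\|\cdot\|_D$ in time $\mathrm{poly}(r)\,\widehat O(m)$.*

*Proof.* If $d_v>M+\|\lambda\|_1$, the objective is increasing in $x_v$, so we fix $x_v=0$. All remaining data are bounded by $N^{O(1)}$. Round $\lambda$ and $\Delta$ down and $\mu$ up to a grid of width $N^{-O(1)}$. The minimizer still has entries in $[0,M/\sigma]$. On this range, the change in the objective can be made smaller than any fixed inverse power of $N$. By strong convexity, so can the change in the minimizer.

We now bisect the range $[0,2^i]$, where $2^i$ is the least power of two above $M/\sigma$. Each subinterval has a set for its lower endpoint and a set for its upper endpoint. Initially these are all remaining nodes and the empty set. At the midpoint $\theta$, we find a minimizer $S$ of
$$\sum_{e\in A}\lambda_ew_e(S\cap e)+\sum_{v\in S}(\mu_v\theta+d_v-\Delta_v).$$
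By Fact B.2, every minimizer lies between the two endpoint sets, so only nodes in their difference are free. After scaling by $N^{O(1)}$, the terms are integer-valued, and Fact B.1 applies.

The free sets at one depth of the recursion are disjoint. Each hyperedge therefore contributes a nonconstant term to at most $r$ of these problems, and one depth costs $\mathrm{poly}(r)\,\widehat O(m)$. By Fact B.2, the value of each free node lies in its subinterval. Depth $O(\log N)$ gives the required accuracy. ∎

**Lemma B.5.** *Step 1 of Algorithm 2 takes time $\mathrm{poly}(r)\,\widehat O(m/\sqrt\sigma)$.*

*Proof.* Let $x=x(\lambda)$ and $x'=x(\lambda')$. Adding the strong convexity inequalities for these two minimizers and using (5),
$$\sigma\|x-x'\|_D^2\le\langle\lambda-\lambda',f(x')-f(x)\rangle\le\sqrt2\,\|\lambda-\lambda'\|\,\|x-x'\|_D .$$
So the map $\lambda\mapsto x(\lambda)$ is $(\sqrt2/\sigma)$-Lipschitz. Define
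$$\Psi(\lambda)=\tfrac12\|\lambda\|^2-\min_{x\ge0}\big[\widehat Q(x)+\langle\lambda,f(x)\rangle\big].$$
This function is $1$-strongly convex. By Danskin's theorem, its gradient is $\lambda-f(x(\lambda))$. By (5), the gradient is $(1+2/\sigma)$-Lipschitz.

Let $\lambda^*=f(x_t)$, which lies in the box by Lemma 2.3. The subdifferential of $\frac12f_e^2$ at $x_t$ is $\lambda^*_e\,\partial f_e(x_t)$, so $x(\lambda^*)=x_t$. Hence $\nabla\Psi(\lambda^*)=0$, and $\lambda^*$ minimizes $\Psi$.

By Lemma B.4 and (5), we can evaluate $\nabla\Psi$ to any inverse polynomial accuracy. By Fact B.3 and strong convexity, $O(1/\sqrt\sigma)$ steps halve the optimality gap, up to an additive term that we can make smaller than any fixed inverse power of $N$. After $O(\log N)$ restarts, $\|\lambda-\lambda^*\|\le\sigma\eta/4$. Then $\|x(\lambda)-x_t\|_D\le\eta/2$, and one more application of Lemma B.4 gives $\tilde x$. ∎

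**Proof of Theorem 3.1.** Let $i=\lceil\log_2(k+1)\rceil$, which is $O(\log N)$ by Lemma 2.3. For $t\ge iR$, the budget is at least $kT$. By Theorem 2.7, the algorithm returns a correct vector by round $(i+1)R=O(\sigma^{-1/2}\log^2N)$.

Each revealed incidence opens at most one hyperedge. The number of open hyperedges is therefore at most
$$\sum_{j=0}^{i}RT\,2^j=O\big((k+1)\sigma^{-1}\log N\big).$$
In every round, $m=O(\nu+r(k+1)\sigma^{-1}\log N)$. By Lemma B.5, a round costs $\mathrm{poly}(r)\,\widehat O((k+\nu)\sigma^{-3/2})$. Multiplying by the number of rounds gives $\mathrm{poly}(r)\,\widehat O((k+\nu)/\sigma^2)$. ∎
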